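\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\begin{document}

\title{Traps in Centroid-Error Coverage Control of Constant-Speed Unicycles: A Single Light Target and a Sharp Local Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent coverage controller for constant-speed unicycle robots descends a barrier-weighted sum of squared distances between the agents and their Voronoi centroids. It is claimed to reach a centroidal configuration from every initial state. This paper disproves the claim and determines which small-mass changes of the event density trap the team near a stable configuration. We allow any convex polygon, positive Lipschitz density, team size $N\ge2$, control gains, and nondegenerate local minimizer of the classical coverage cost. First, one sufficiently narrow peak of arbitrarily small mass, placed close to a Voronoi edge, blocks convergence from an open set of initial states. Neither this set nor the remaining centroid error shrinks with the mass. Second, perturbations of vanishing mass that change the density by a factor of at most $\kappa$ can create traps near the minimizer if $\kappa\lambda>1$, and cannot if $\kappa\lambda<1$. Here $\lambda$ is the local convergence factor of Lloyd's algorithm. For $C^2$ densities, $1/\lambda=1+O(1/N)$ at a global optimum. Consequently, a Baire-generic continuous density has traps for infinitely many $N$. Analytical case studies give traps that hold almost all of a large team against one side of a rectangle, and traps for two agents with uniform density.
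\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{onitoring} a region with a robot team requires placing the robots close to where events occur. The standard criterion is the mean squared distance from an event to its nearest agent~\cite{cortes}. Its critical points are the configurations in which every agent lies at the centroid of its Voronoi cell. Following~\cite{liu}, we call them local optimal configurations (LOCs), although they include saddles.

A constant-speed unicycle robot (CSUR), such as a fixed-wing aircraft, cannot stop, so the center of its orbit serves as the agent. To keep these centers inside the region, Liu \emph{et al.}~\cite{liu} replace the standard criterion by a cost $V$ that sums the squared centroid errors with barrier weights. Their controller is distributed, has bounded inputs, and never increases $V$. Proposition~4 of~\cite{liu} asserts that $\nabla V$ vanishes only at LOCs. Convergence from every initial state is deduced from this assertion in the proof of Theorem~2 of~\cite{liu}.

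The two costs depend on the event density in different ways. The classical gradient contains only integrals over the Voronoi cells. The gradient of $V$ also contains integrals along their edges, and these can change greatly when very little mass is added. We therefore ask how little the density has to change to trap the team. For any convex polygon and any $N\ge2$, our answers are as follows.

\begin{enumerate}
\item Near any nondegenerate local minimizer for a Lipschitz density, a single arbitrarily light target suffices, if it is narrow enough and close enough to an edge. For every choice of gains, it captures an open set of initial states that does not depend on its mass (Theorem~\ref{th:target}).
\item If the perturbation has vanishing mass and changes the density by a factor of at most $\kappa$, the threshold for traps near such a minimizer is exactly $\kappa=1/\lambda$. Here $\lambda$ is the local convergence factor of Lloyd's algorithm. The threshold is independent of the gains and the barrier (Theorem~\ref{th:threshold}).
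\item For a $C^2$ density, a relative change of $O(1/N)$ suffices. Hence a Baire-generic continuous density has traps for infinitely many team sizes (Theorem~\ref{th:large} and Corollary~\ref{co:generic}).
\end{enumerate}

Two further results concern specific regions. In a rectangle with identity gain matrices, a relative change of $\varepsilon$ in the uniform density can hold all but $O(\varepsilon^{-1/2})$ agents of an arbitrarily large team in a fixed strip along one side (Theorem~\ref{th:jam}). In suitable parallelograms, two agents can be trapped under the uniform density itself (Theorem~\ref{th:uniform}).

Sec.~\ref{sec:rw} reviews related work and Sec.~\ref{sec:pre} formulates the problem. Sec.~\ref{sec:target} treats a single target, and Sec.~\ref{sec:contrast} treats bounded perturbations. Sec.~\ref{sec:cases} gives the case studies. Secs.~\ref{sec:dis} and~\ref{sec:con} discuss the scope of the results and conclude.

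\textit{Notations}: $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $L^1$ norm on the region. $Df[\xi]$ is the derivative of $f$ in direction $\xi$, and $\nabla_k$ is the gradient with respect to agent $k$. Integrals are taken with respect to area on cells and length on edges. The letter $c$ denotes positive constants that may change between occurrences. We write $f\asymp g$ if $f/g$ lies between two positive constants.

\section{Related Work}\label{sec:rw}

Descent of the classical cost was introduced to multi-robot coverage in~\cite{cortes} and adapted to CSURs in~\cite{liu17}. Its discrete counterpart is Lloyd's algorithm, which moves each agent to its centroid~\cite{dfg}. On convex regions, the accumulation points of this algorithm are centroidal~\cite{ejr}. For analytic densities, the whole sequence converges~\cite{portales}. Derivatives of the centroids and the second variation of the classical cost are studied in~\cite{bourne,urschel}, and the slowing of Lloyd's algorithm with $N$ is analyzed in one dimension in~\cite{dej}. The bound on the size of optimal cells that we use is also known~\cite{gruber}. We include short proofs of the facts needed from this theory.

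Centroid derivatives enter the controllers for time-varying densities in~\cite{lee}, and the unweighted sum of squared centroid errors is the task cost in~\cite{santos}. The barrier-weighted cost and the controller studied here are due to~\cite{liu}. We know of no earlier analysis of the non-centroidal local minima of these costs.

Outside coverage control, it is known that a squared residual can have positive local minima~\cite{doye}. Theorem~\ref{th:uniform} uses a familiar source of them, the remnant of a saddle-node bifurcation~\cite{strogatz}. The other constructions are related in spirit to the pinning of gradient flows by fine oscillations of an energy~\cite{acj}. Our contribution is to show that Voronoi geometry permits such pinning near every nondegenerate local minimizer, to find its threshold, and to prove that the unicycle dynamics cannot escape it.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

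\subsection{The Coverage Costs and the Controller}

Let $\Omega\subset\mathbb R^2$ be a compact convex polygon with nonempty interior, and let $h_j(x)$ be the distance from $x\in\Omega$ to the line through its $j$-th side. A \emph{density} is a positive continuous function $\Phi$ on $\Omega$. For $N\ge2$, let $\mathcal C$ be the set of configurations $Z=(z_1,\dots,z_N)$ of distinct points of $\operatorname{int}\Omega$. The Voronoi cell $\Omega_k$ of $z_k$ in $\Omega$ has mass, centroid, and centroid error
\[
M_k=\int_{\Omega_k}\Phi,\qquad C_k=\frac1{M_k}\int_{\Omega_k}x\,\Phi,\qquad e_k=z_k-C_k .
\]
The classical cost $H=\frac12\sum_k\int_{\Omega_k}\|x-z_k\|^2\Phi$ satisfies $\nabla_kH=M_ke_k$. A LOC is a configuration with $e=0$. The cost proposed in~\cite{liu} is
\begin{equation}\label{eq:V}
V(Z)=\sum_{k=1}^N w(z_k)W_k,\qquad W_k=\tfrac12e_k^\top Q_ke_k,\qquad w=\sum_j\frac1{h_j},
\end{equation}
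where the $Q_k$ are symmetric positive-definite matrices.

Robot $k$ has speed $v_k>0$, nominal angular velocity $\omega_k\neq0$, and heading $\theta_k$. With $r(\theta)=[\cos\theta\ \sin\theta]^\top$, its virtual center and heading obey $\dot z_k=v_k(1-u_k/\omega_k)r(\theta_k)$ and $\dot\theta_k=u_k$. The controller of~\cite{liu} is
\[
u_k=\omega_k(1+\gamma_k\rho_k),\qquad \rho_k=\frac{\sigma_k}{|\sigma_k|+\delta_k},\qquad \sigma_k=r(\theta_k)^\top\nabla_kV,
\]
where $\gamma_k,\delta_k>0$ and $\nabla V$ is the exact gradient of~\eqref{eq:V}. The closed loop satisfies
\begin{equation}\label{eq:loop}
\dot z_k=-\gamma_kv_k\rho_k\,r(\theta_k),\qquad \dot\theta_k=\omega_k(1+\gamma_k\rho_k),\qquad \dot V=-\sum_k\gamma_kv_k\rho_k\sigma_k\le0 .
\end{equation}
Unless stated otherwise, the parameters $v_k,\omega_k,\gamma_k,\delta_k,Q_k$ are arbitrary and fixed.

\subsection{Traps}

\begin{definition}
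A \emph{trap} is a compact set $\mathcal K\subset\mathcal C$ such that $0<\min_{\mathcal K}V<\min_{\partial\mathcal K}V$.
\end{definition}

A trap contains a local minimizer of $V$ and no LOC. A solution that starts in $\mathcal K$ with $V<\min_{\partial\mathcal K}V$ stays there forever, whatever its initial headings. The same holds under any other controller that never increases $V$.

The values of $M_k$, $C_k$, and $V$ also make sense for positive integrable $\Phi$. They depend continuously on $\Phi\in L^1$, uniformly on compact subsets of $\mathcal C$. Thus \emph{a trap persists under every sufficiently small $L^1$ change of the density}.

\begin{problem}\label{pb}
Determine whether $V$ has traps. Given a density $\Phi_0$ and a local minimizer of $H$, determine how much $\Phi_0$ must be changed to create a trap nearby.
\end{problem}

\subsection{Derivatives of the Costs}

Write $E_{kj}=\Omega_k\cap\Omega_j$ and $d_{kj}=\|z_k-z_j\|$. We call $E_{kj}$ an \emph{edge} if it has positive length. When the agents move with velocity $\xi\in\mathbb R^{2N}$, the bisector of $z_k,z_j$ moves out of $\Omega_k$ with normal velocity
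\[
\nu_{kj}[\xi](x)=\frac{(x-z_k)^\top\xi_k-(x-z_j)^\top\xi_j}{d_{kj}} .
\]

\begin{lemma}\label{lm:diff}
For continuous $f$, the map $Z\mapsto\int_{\Omega_k}f$ is $C^1$ on $\mathcal C$, with derivative $\sum_{j\ne k}\int_{E_{kj}}f\,\nu_{kj}[\xi]$. If $f$ is Lipschitz, this derivative is locally Lipschitz in $Z$.
\end{lemma}

\begin{proof}
The cell is cut out by the side lines of $\Omega$ and the bisectors of $z_k$ with the other agents. These lines are pairwise distinct. Regard the integral as a function of the lines. Its partial derivative with respect to one line is the integral of $f$ times the normal velocity over the part of that line that lies in the cell.

Each transversal line restricts this part by an endpoint that varies smoothly. Each parallel line either excludes the whole chord or imposes no restriction, and this remains true after a small motion. Locally, the part is therefore either always empty or a possibly empty interval with Lipschitz endpoints. The partial derivatives are thus continuous, and locally Lipschitz when $f$ is. The chain rule completes the proof.
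\end{proof}

Let $M=\operatorname{diag}(M_1I_2,\dots,M_NI_2)$. For a continuous function $\Psi\ge0$, define a positive-semidefinite matrix $K_\Psi(Z)$ by
\begin{equation}\label{eq:K}
\xi^\top K_\Psi\,\xi=\sum_{k<j}d_{kj}\int_{E_{kj}}\nu_{kj}[\xi]^2\,\Psi .
\end{equation}
Lemma~\ref{lm:diff} gives $M_kDC_k[\xi]=\sum_j\int_{E_{kj}}(x-C_k)\nu_{kj}[\xi]\Phi$ and $\nabla^2H=M-K_\Phi$. At a LOC, the Jacobian of Lloyd's map $Z\mapsto C$ is $M^{-1}K_\Phi$. We call its largest eigenvalue $\lambda>0$ the \emph{Lloyd factor}. A LOC is \emph{stable} if $\lambda<1$, that is, if it is a nondegenerate local minimizer of $H$.

To differentiate $V$, put
\[
q_k=\frac{w(z_k)Q_ke_k}{M_k},\qquad \ell_k(x)=q_k^\top(x-C_k),\qquad \ell_{kj}=\ell_k-\ell_j .
\]
On compact subsets of $\mathcal C$, we have $\|q\|^2\asymp\|e\|^2\asymp V$. Adding an infinitesimal mass $\mathrm dm$ at $x$ to cell $k$ changes $V$ by $-\ell_k(x)\,\mathrm dm$. Therefore,
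\begin{equation}\label{eq:DV}
DV[\xi]=\sum_k\big(M_kq_k+W_k\nabla w(z_k)\big)^\top\xi_k-\sum_{k<j}\int_{E_{kj}}\ell_{kj}\,\nu_{kj}[\xi]\,\Phi .
\end{equation}
Since $x-C_k=x-z_k+e_k$, we also have
\begin{equation}\label{eq:ell}
\ell_{kj}=d_{kj}\,\nu_{kj}[q]+O(\|q\|^2).
\end{equation}

\section{Trapping by a Single Light Target}\label{sec:target}

In this section, $\Phi_0$ is a Lipschitz density with cost $V_0$, and $Z^*$ is a stable LOC of $\Phi_0$ with Lloyd factor $\lambda$. We first show that the controller works near $Z^*$, and then that one target defeats it.

\subsection{Local Convergence}

\begin{proposition}\label{pr:local}
Let $\kappa\ge1$ and $\kappa\lambda<1$. There are arbitrarily small closed balls $\mathcal B'\subset\mathcal B\subset\mathcal C$ centered at $Z^*$, and $\eta,c>0$, such that the following holds for every density with $\Phi\le\kappa\Phi_0$ and $\|\Phi-\Phi_0\|_1\le\eta$.

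\noindent 1) $DV[q]\ge c\|q\|^2$ on $\mathcal B$. In particular, $\mathcal B$ contains no trap.

\noindent 2) $\mathcal B$ contains exactly one LOC, and $Z(t)$ converges to it along every solution of~\eqref{eq:loop} with $Z(0)\in\mathcal B'$.
\end{proposition}

\begin{proof}
For $\Phi=\Phi_0$, the matrix $M-\kappa K_{\Phi_0}$ is positive definite at $Z^*$. Hence, for small $\mathcal B$ and $\eta$,
\[
M-K_\Phi\succeq M-\kappa K_{\Phi_0}\succeq 2cI\quad\text{on }\mathcal B .
\]
By~\eqref{eq:DV} and~\eqref{eq:ell}, $DV[q]=q^\top(M-K_\Phi)q+O(\|q\|^3)$, uniformly in $\Phi$. Shrinking $\mathcal B$ and $\eta$ makes $q$ uniformly small, which proves 1). Moreover, $H$ is strictly convex on $\mathcal B$, so $\mathcal B$ contains at most one LOC.

Choose $\mathcal B'$ with $\max_{\mathcal B'}V_0<\min_{\partial\mathcal B}V_0$, and decrease $\eta$ so that $V$ satisfies the same inequality. Solutions from $\mathcal B'$ then stay in $\mathcal B$, and each $\sigma_k(t)$ is uniformly continuous. Barbalat's lemma and~\eqref{eq:loop} give $\sigma_k\to0$. Hence $\dot Z\to0$ and $\dot\theta_k\to\omega_k$.

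The values of $\sigma_k$ at times $t$ and $t+\pi/(2|\omega_k|)$ are therefore, up to $o(1)$, two orthogonal components of $\nabla_kV(Z(t))$. Thus $\nabla V\to0$, and 1) gives $q\to0$. Every limit point of $Z(t)$ is a LOC in $\mathcal B$, which proves 2).
\end{proof}

\subsection{Failure of Convergence}

Fix a smooth radial function $\chi$ of integral one that is positive on the open unit disk and zero elsewhere. A \emph{target} of mass $m$ and radius $s$ at $y$ changes the density to
\begin{equation}\label{eq:target}
\Phi(x)=\Phi_0(x)+m\chi_s(x),\qquad \chi_s(x)=s^{-2}\chi\big((x-y)/s\big).
\end{equation}

\begin{theorem}\label{th:target}
Let $x^*$ be a relative interior point of an edge of the stable LOC $Z^*$. Let $y$ be sufficiently close to $x^*$ and not on that edge. There are a compact set $\mathcal K\subset\mathcal C$, a nonempty open set $\mathcal O\subset\mathcal K$, and $c_0>0$, all independent of $m$ and $s$, with the following properties.

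\noindent 1) For the density $\Phi_0$, every solution of~\eqref{eq:loop} with $Z(0)\in\mathcal O$ satisfies $Z(t)\to Z^*$.

\noindent 2) For the density~\eqref{eq:target} with $0<m\le c_0$ and $0<s\le c_0m^2$, the set $\mathcal K$ is a trap. Every solution with $Z(0)\in\mathcal O$ and arbitrary initial headings satisfies $Z(t)\in\mathcal K$ and $\|e(t)\|\ge c_0$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Label the agents so that the edge is $E_{12}$ and $y\in\Omega_2$ at $Z^*$. The constants $c$ and those implied by $O(\cdot)$ and $\asymp$ are independent of $y,m,s$. The constant $c_0$ may depend on $y$. Define the signed distance from $y$ to the bisector by
\[
\varphi(Z)=\frac{\|y-z_2\|^2-\|y-z_1\|^2}{2d_{12}} .
\]
Then $\varphi(Z^*)<0$ and
\begin{equation}\label{eq:dphi}
D\varphi[\xi]=\nu_{12}[\xi](y)+O(|\varphi|\,\|\xi\|).
\end{equation}
Take $\mathcal B'\subset\mathcal B$ from Proposition~\ref{pr:local} with $\kappa=1$. Choose them so small that, on $\mathcal B$, we have $\|\nabla_1\varphi\|\asymp1$ and a fixed disk in $\Omega$ around $x^*$ meets only cells $1$ and $2$.

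\emph{Step 1: The sets $\mathcal K$ and $\mathcal O$.} In this step all quantities refer to $\Phi_0$. Define $\tau\ge0$ by
\[
\tau^2=\min\{V_0(Z):Z\in\mathcal B,\ \varphi(Z)\ge0\}.
\]
The only zero of $V_0$ in $\mathcal B$ is $Z^*$, so $\tau>0$. As $y\to x^*$, we have $\varphi(Z^*)\to0$. Hence $\tau\to0$ and the minimizers tend to $Z^*$.

By Proposition~\ref{pr:local}, $\nabla V_0\neq0$ at a minimizer. Thus $\varphi=0$ there, and $\nabla V_0=\alpha\nabla\varphi$ with $0<\alpha=O(\|q\|)$. The same proposition gives
\[
D\varphi[q]=DV_0[q]/\alpha\ge c\|q\| .
\]
By~\eqref{eq:ell} and~\eqref{eq:dphi}, $\ell_{12}(y)\asymp\tau$ at every minimizer, provided $\tau$ is small. By compactness, we can fix $b\in(\tau^2,2\tau^2)$ such that
\begin{equation}\label{eq:sign}
\|q\|\asymp\tau\quad\text{and}\quad \ell_{12}(y)\asymp\tau\qquad\text{on }\ \mathcal K=\{Z\in\mathcal B:\varphi\ge0,\ V_0\le b\}.
\end{equation}
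For small $\tau$, $\mathcal K\subset\operatorname{int}\mathcal B'$. Choose $\varphi_0>0$ so small that
\[
\mathcal O=\{Z\in\operatorname{int}\mathcal B:\varphi>\varphi_0,\ V_0<(\tau^2+b)/2\}
\]
is nonempty. Statement 1) follows from Proposition~\ref{pr:local}.

\emph{Step 2: The target creates a wall.} From now on, use the density~\eqref{eq:target}. On $\mathcal B$, the quantities $e,q,\ell_{12},V$ change by $O(m)$, uniformly in $s$. For small $c_0$, we therefore have on $\mathcal K$ that $\|e\|\ge c_0$, $\|q\|\asymp\tau$, and $\ell_{12}(x)\asymp\tau$ whenever $\|x-y\|\le s$.

Consider the layer $\mathcal L=\{Z\in\mathcal K:\varphi\le s/2\}$, and put $\Lambda_0=\tau m/s$. Decreasing $c_0$ makes $\Lambda_0$ as large as we wish. On $\mathcal L$, the integral of $\chi_s$ along $E_{12}$ is of order $1/s$. On the support of $\chi_s$, \eqref{eq:dphi} gives $\nu_{12}[\xi]=D\varphi[\xi]+O(s\|\xi\|)$. Consequently, \eqref{eq:DV} becomes
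\begin{equation}\label{eq:wall}
\nabla V=-\Lambda\nabla\varphi+O(\tau),\qquad \Lambda=m\int_{E_{12}}\ell_{12}\chi_s\asymp\Lambda_0\qquad\text{on }\mathcal L .
\end{equation}
The minimum of $V$ on $\mathcal K$ is not attained where $V_0=b$, because $V=V_0+O(m)$. It is not attained where $\varphi=0$ and $V_0<b$ either, because $DV[\nabla\varphi]<0$ there. Hence $\mathcal K$ is a trap.

\emph{Step 3: The unicycles cannot cross the wall.} Let $Z(0)\in\mathcal O$, and take $c_0$ small enough that $s<\varphi_0$. While $Z(t)\in\mathcal K$, monotonicity of $V$ gives $V_0(Z(t))\le V_0(Z(0))+O(m)<b$. To leave $\mathcal K$, the solution must therefore cross $\mathcal L$ from $\varphi=s/2$ to $\varphi=0$. Monotonicity alone does not exclude this, since the wall is low. We construct a second monotone quantity.

Put $\beta=r(\theta_1)^\top\nabla_1\varphi$ and $\beta^\perp=r'(\theta_1)^\top\nabla_1\varphi$, and let $\varsigma$ be the sign of $\omega_1\beta^\perp$. Then
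\[
\beta^2+(\beta^\perp)^2=\|\nabla_1\varphi\|^2,\qquad \dot\beta=\dot\theta_1\beta^\perp+O(\|\dot Z\|).
\]
In particular, $\dot\beta=O(1)$. Call an instant \emph{slow} if $\max_k|\sigma_k|\le\sigma_0$, and \emph{fast} otherwise. At slow instants, $\dot Z=O(\sigma_0)$ and $\dot\theta_1=\omega_1+O(\sigma_0)$. Fix $\sigma_0>0$, independently of $y,m,s$, so small that
\begin{equation}\label{eq:turn}
\varsigma\dot\beta\ge c\quad\text{at slow instants with }|\beta|\le\tfrac12\|\nabla_1\varphi\| .
\end{equation}

On $\mathcal L$, \eqref{eq:wall} gives $\Lambda\dot\varphi=-\dot V+O(\tau)$. By~\eqref{eq:loop}, $-\dot V\ge0$ always, and $-\dot V\ge c$ at fast instants. For small $\tau$, this yields
\begin{equation}\label{eq:creep}
\Lambda_0\dot\varphi\ge-O(\tau)\ \text{ at slow instants},\qquad \Lambda_0\dot\varphi\ge c\ \text{ at fast instants}.
\end{equation}
Also, $\sigma_1=-\Lambda\beta+O(\tau)$. Thus $|\beta|\le\beta_0$ at slow instants, for a number $\beta_0\asymp1/\Lambda_0$. We may assume $3\beta_0\le\frac12\|\nabla_1\varphi\|$.

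Choose a $C^1$ function $g$ supported in $[-3\beta_0,3\beta_0]$, with $|g'|\le1$ and $g(\beta)=\beta$ for $|\beta|\le\beta_0$. Define
\[
\psi=\varphi+\frac{\sqrt\tau}{\Lambda_0}\,\varsigma\,g(\beta).
\]
The sign $\varsigma$ is locally constant where $|\beta|\le3\beta_0$, so $\psi$ is $C^1$ along the solution. By~\eqref{eq:turn} and~\eqref{eq:creep}, we have $\Lambda_0\dot\psi\ge c\sqrt\tau-O(\tau)$ at slow instants and $\Lambda_0\dot\psi\ge c-O(\sqrt\tau)$ at fast instants. For small $\tau$, $\psi$ is therefore nondecreasing while the solution is in $\mathcal L$.

Since $|\psi-\varphi|=O(\Lambda_0^{-2})$, a crossing of $\mathcal L$ would require
\[
\frac s2\le O\Big(\frac{s^2}{\tau^2m^2}\Big)\le s\cdot O\Big(\frac{c_0}{\tau^2}\Big).
\]
This is false for small $c_0$, which proves 2).
\end{proof}

The mechanism is the sign in~\eqref{eq:sign}. To reach the LOC, agent $1$ must hand the target over to agent $2$. The handover shifts the two centroids in a way that raises $V$, and the controller refuses to make it. This sign is forced by the stability of $Z^*$. In contrast, the target changes the classical gradient $\nabla H$ by only $O(m)$.

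\section{Trapping with Bounded Contrast}\label{sec:contrast}

The target in Theorem~\ref{th:target} is light but tall. This section determines how tall a light perturbation has to be. The reference density $\Phi_0$ is again Lipschitz.

\begin{definition}
A density $\Phi$ has \emph{contrast at most $\kappa>1$} if $\kappa^{-1}\Phi_0\le\Phi\le\kappa\Phi_0$. A configuration $\bar Z\in\mathcal C$ that is not a LOC of $\Phi_0$ is \emph{$\kappa$-pinnable} if, for every $\eta>0$, some polynomial density of contrast at most $\kappa$ with $\|\Phi-\Phi_0\|_1<\eta$ has a trap contained in the $\eta$-neighborhood of $\bar Z$.
\end{definition}

Because $\bar Z$ is fixed, the centroid errors in these traps stay away from zero as $\eta\to0$.

\subsection{A Pinning Criterion}

We can prescribe the density near the edges without changing the moments of the cells. Given $\bar Z$ and a Lipschitz density $\Psi$, define the \emph{model moments} of cell $k$ by
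\begin{equation}\label{eq:model}
\int_{\Omega_k(\bar Z)}(1,x)\,\Phi_0+\int_{\Omega_k(Z)}(1,x)\,\Psi-\int_{\Omega_k(\bar Z)}(1,x)\,\Psi .
\end{equation}
For $Z$ near $\bar Z$, let $\hat e(Z)$ and $\hat V(Z)$ be the errors and the cost computed from these moments. Both have locally Lipschitz derivatives by Lemma~\ref{lm:diff}. At $\bar Z$, $D\hat V$ is given by~\eqref{eq:DV} for $\Phi_0$, with $\Psi$ replacing the density in the edge integrals. Using the functions $\ell_{kj}$ of $\Phi_0$ at $\bar Z$, put
\[
X=\{\xi\in\mathbb R^{2N}:\ \ell_{kj}\,\nu_{kj}[\xi]\equiv0\text{ on every edge }E_{kj}\}.
\]

\begin{lemma}\label{lm:pin}
Suppose that $\bar Z$ is not a LOC of $\Phi_0$, that $\kappa^{-1}\Phi_0<\Psi<\kappa\Phi_0$, and that $\nabla\hat V(\bar Z)=0$. Suppose also that $\hat V(\bar Z+\xi)>\hat V(\bar Z)$ for all sufficiently small $\xi\ne0$ in an open cone containing $X\setminus\{0\}$. Then $\bar Z$ is $\kappa$-pinnable.
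\end{lemma}

\begin{proof}
Call an edge of $\bar Z$ \emph{active} if $\ell_{kj}\not\equiv0$ on it. On each active edge, center a small closed disk in $\Omega$ that meets only the two adjacent cells and on which $\ell_{kj}$ does not vanish. Choose the disks disjoint, and order each pair so that $\ell_{kj}>0$ on its disk. Let $\vartheta=1$ on the half-disk in $\Omega_k(\bar Z)$, $\vartheta=-1$ on the other half, and $\vartheta=0$ outside the disks.

Set $\tilde\Phi=\Psi+\epsilon\vartheta$ on the $\epsilon$-neighborhood of the edges of $\bar Z$, and $\tilde\Phi=\Phi_0$ elsewhere. This changes the three moments of each cell of $\bar Z$ by $O(\epsilon)$. Restore them by adding an affine function of size $O(\epsilon)$ on a fixed disk inside each cell. For small $\epsilon$, the ratio $\tilde\Phi/\Phi_0$ stays in a compact subinterval of $(\kappa^{-1},\kappa)$, and $\|\tilde\Phi-\Phi_0\|_1=O(\epsilon)$.

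Fix such an $\epsilon$, and let $\tilde V$ be the cost for $\tilde\Phi$. For $Z=\bar Z+\xi$ with small $\xi$, all points that change cells lie in the $\epsilon$-neighborhood. Let $S$ be the set of those that lie in the disks on the active edges, and let $|S|=O(\|\xi\|)$ be its area. The moments of $\tilde\Phi$ differ from~\eqref{eq:model} only by the transfer of $\epsilon\vartheta$ on $S$. Points passing from $k$ to $j$ have $\vartheta=1$, and those passing from $j$ to $k$ have $\vartheta=-1$. Expanding the cost in the moments gives
\[
\tilde V(Z)=\hat V(Z)+\epsilon\int_S\ell_{kj}+O(\|\xi\|\,|S|)\ \ge\ \hat V(Z)+c|S|,
\]
where each disk uses its own pair $k,j$.

Inside the cone, this exceeds $\hat V(\bar Z)=\tilde V(\bar Z)$ by assumption. For a unit vector $\xi$ outside the cone, the affine function $\nu_{kj}[\xi]$ is not identically zero on some active edge, and hence not on the diameter of its disk. By compactness, $|S|\ge c\|\xi\|$ for small $\xi$ outside the cone. This dominates $\hat V(Z)-\hat V(\bar Z)=O(\|\xi\|^2)$.

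Thus $\bar Z$ is a strict local minimizer of $\tilde V$ with positive value, and every small closed ball around it is a trap. Finally, approximate $\tilde\Phi/\Phi_0$ in $L^1$ by a continuous function with the same bounds, multiply by $\Phi_0$, and approximate the product uniformly by a polynomial. A given trap persists under these approximations.
\end{proof}

\subsection{The Sharp Threshold}

\begin{theorem}\label{th:threshold}
Let $Z^*$ be a stable LOC of a Lipschitz density $\Phi_0$, with Lloyd factor $\lambda$, and let $\kappa>1$.

\noindent 1) If $\kappa\lambda<1$, some neighborhood of $Z^*$ contains no $\kappa$-pinnable configuration.

\noindent 2) If $\kappa\lambda>1$, every neighborhood of $Z^*$ contains a $\kappa$-pinnable configuration.
\end{theorem}

\begin{proof}
Statement 1) follows from Proposition~\ref{pr:local}. We prove 2) using Lemma~\ref{lm:pin}. Throughout, $M,C,e,q,\ell_{kj}$ refer to $\Phi_0$.

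\emph{Step 1: The edge density.} At $Z^*$, let $Y$ be the eigenspace of $M^{-1}K_{\Phi_0}$ for $\lambda$. Since $\lambda>0$, some edge has a relative interior point $x_0$ at which $\xi\mapsto\nu_{kj}[\xi](x_0)$ is nonzero on $Y$. Its square is a rank-one form on $Y$, so its largest eigenvalue relative to $M$ is simple. The same is then true of the form $K_{f\Phi_0}$ restricted to $Y$, for a sufficiently narrow smooth bump $f\ge0$ at $x_0$.

By first-order perturbation theory for symmetric matrices, the largest eigenvalue $\lambda_\epsilon$ of $M^{-1}K_{(1+\epsilon f)\Phi_0}$ is simple for small $\epsilon>0$. Put $\Psi=(1+\epsilon f)\Phi_0/\lambda_\epsilon$. Since $1<1/\lambda<\kappa$, we can fix $\epsilon$ so that $\Phi_0<\Psi<\kappa\Phi_0$. Now $1$ is a simple eigenvalue of $M^{-1}K_\Psi$. Let $q^*$ be a unit eigenvector.

\emph{Step 2: Non-centroidal critical points.} Define continuous matrix functions $F(Z),G(Z)$ by
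\begin{align*}
\xi^\top Fp&=\sum_kM_k\Big(p_k+\frac{e_k^\top p_k}{2w(z_k)}\nabla w(z_k)\Big)^{\!\top}\xi_k,\\
\xi^\top Gp&=\sum_{k<j}\int_{E_{kj}}\big(p_k^\top(x-C_k)-p_j^\top(x-C_j)\big)\,\nu_{kj}[\xi]\,\Psi .
\end{align*}
By~\eqref{eq:DV}, the model cost based at $Z$ with edge density $\Psi/\mu$ has gradient $(F-G/\mu)q$ at $Z$. Moreover, $F(Z^*)=M$ and $G(Z^*)=K_\Psi$.

Because $\lambda<1$, the map $Z\mapsto q(Z)$ is a $C^1$ coordinate system near $Z^*$. For small $q$, the matrix $F^{-1}G$ has a simple real eigenvalue $\mu(q)$ and a unit eigenvector $n(q)$, both continuous, with $\mu(0)=1$ and $n(0)=q^*$. For each small $t>0$, Brouwer's theorem gives a fixed point of $q\mapsto t\,n(q)$ in the ball of radius $t$.

Let $Z_t$ be the corresponding configuration and $\mu_t$ its eigenvalue. Then $\|q(Z_t)\|=t$, so $Z_t$ is not a LOC. The model cost $\hat V_t$ based at $Z_t$ with edge density $\Psi/\mu_t$ satisfies $\nabla\hat V_t(Z_t)=0$. As $t\to0$, we have $Z_t\to Z^*$, $\mu_t\to1$, and $q(Z_t)/t\to q^*$.

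\emph{Step 3: The cone condition.} Let $J_t$ be the Jacobian of the model error at $Z_t$. It tends to $I-M^{-1}K_\Psi$, whose kernel is spanned by $q^*$. Uniformly in $t$, Lemma~\ref{lm:diff} gives $\hat e(Z_t+\xi)=e(Z_t)+J_t\xi+O(\|\xi\|^2)$. Substitute this into~\eqref{eq:V}. The linear terms cancel and $e(Z_t)=O(t)$, so
\begin{equation}\label{eq:second}
\hat V_t(Z_t+\xi)-\hat V_t(Z_t)\ge c\|J_t\xi\|^2-O(t\|\xi\|^2+\|\xi\|^3).
\end{equation}

Let $X_t$ be the space $X$ at $Z_t$. We claim that there is $c_1>0$ such that $\|J_t\xi\|>c_1\|\xi\|$ on $X_t\setminus\{0\}$ for all small $t$. Otherwise, unit vectors $\xi_t\in X_t$ would tend to $\pm q^*$ along a sequence $t\to0$. By the definition of $X_t$,
\[
0=\xi_t^\top G(Z_t)\,q(Z_t)/t\ \longrightarrow\ \pm q^{*\top}K_\Psi q^*=\pm q^{*\top}Mq^*\neq0,
\]
a contradiction. For small $t$, \eqref{eq:second} verifies the last assumption of Lemma~\ref{lm:pin} on the cone $\{\xi:\|J_t\xi\|>c_1\|\xi\|\}$. Hence $Z_t$ is $\kappa$-pinnable.
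\end{proof}

Theorem~\ref{th:threshold} solves the local part of Problem~\ref{pb} for perturbations of vanishing mass. The factor $\lambda$ depends only on $\Omega$, $\Phi_0$, and $Z^*$. No tuning of $\gamma_k$, $\delta_k$, or $Q_k$ can improve the tolerance.

\subsection{Large Teams and Generic Densities}

\begin{theorem}\label{th:large}
Let $\Phi_0$ be a $C^2$ density. There is $B=B(\Omega,\Phi_0)$ such that, for $N\ge B$, every global minimizer of $H$ satisfies $1\le1/\lambda\le1+B/N$. For every such $N$, there are polynomial densities with a trap that have contrast at most $1+2B/N$ and are arbitrarily close to $\Phi_0$ in $L^1$.
\end{theorem}

\begin{proof}
A global minimizer $Z^*$ is a LOC~\cite{dfg}, and $\nabla^2H\succeq0$ gives $\lambda\le1$. Put $R=\max_{x\in\Omega}\min_k\|x-z_k\|$.

\emph{Step 1: $R^2=O(1/N)$.} Let $H_N^*$ be the optimal cost. A grid shows that $H_N^*=O(1/N)$. In an optimal configuration of $N+1$ agents, a packing argument shows that at least half have another agent within distance $O(N^{-1/2})$. Deleting such an agent $k$ raises the cost by at most its own share of $H_{N+1}^*$ plus $O(M_k/N)$. Averaging over these agents gives $H_N^*-H_{N+1}^*=O(N^{-2})$.

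Conversely, add an agent to $Z^*$ at a point attaining $R$. The integrand of $H$ drops by at least $cR^2$ within distance $R/4$ of that point. Thus $H_N^*-H_{N+1}^*\ge cR^4$, and the claim follows.

\emph{Step 2: $1-\lambda=O(R^2)$.} Fix a nonzero Lipschitz function $f$ with compact support in $\operatorname{int}\Omega$, and put $f_k=f(z_k)$. For small $R$, $f_k=0$ whenever $\Omega_k$ meets $\partial\Omega$. Use the test vectors $\xi_k^1=[f_k\ 0]^\top$ and $\xi_k^2=[0\ f_k]^\top$. Keeping only the component normal to $E_{kj}$ gives
\[
d_{kj}\sum_{i=1}^2\nu_{kj}[\xi^i]^2=\frac{\|f_k(x-z_k)-f_j(x-z_j)\|^2}{d_{kj}}\ge\frac{d_{kj}}2(f_k^2+f_j^2)-\frac{d_{kj}}4(f_k-f_j)^2 .
\]
Here $f_k-f_j=O(R)$. The divergence theorem gives
\[
\sum_j\frac{d_{kj}}2\int_{E_{kj}}\Phi_0\le2M_k+\int_{\Omega_k}(x-z_k)^\top\nabla\Phi_0,
\]
with equality when $\Omega_k$ does not meet $\partial\Omega$. Since $z_k=C_k$, the last integral equals
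\[
\int_{\Omega_k}(x-z_k)^\top\big(\nabla\log\Phi_0(x)-\nabla\log\Phi_0(z_k)\big)\Phi_0=O(R^2M_k).
\]
Summing over the edges yields
\[
\sum_i\xi^{i\top}K_{\Phi_0}\xi^i\ge2\sum_kf_k^2M_k-O(R^2)=\sum_i\xi^{i\top}M\xi^i-O(R^2).
\]
As $R\to0$, $\sum_kf_k^2M_k\to\int_\Omega f^2\Phi_0>0$. Hence $\lambda\ge1-O(R^2)$, which proves the first assertion.

If $\lambda<1$, the second assertion follows from Theorem~\ref{th:threshold}. If $\lambda=1$, first add to $\Phi_0$ an arbitrarily low smooth radial bump centered at each agent and supported inside its cell. This preserves the LOC and the matrix $K$, and increases every $M_k$. The new Lloyd factor is below $1$ and arbitrarily close to it, so Theorem~\ref{th:threshold} applies with $\kappa=1+B/N$.
\end{proof}

\begin{corollary}\label{co:generic}
Fix $\Omega$ and, for each $N$, the matrices $Q_k$. In the space of positive continuous densities with the uniform norm, those that have a trap for infinitely many $N$ form a dense $G_\delta$ set.
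\end{corollary}

\begin{proof}
The densities with a trap for some $N\ge N_0$ form an open set, because traps persist. This set is dense by Theorem~\ref{th:large} and smooth approximation. Intersect over $N_0$ and apply Baire's theorem.
\end{proof}

\section{Analytical Case Studies}\label{sec:cases}

\subsection{Six Robots in a Rectangle}

The experiments in~\cite{liu} use six robots in a $4\,\mathrm m\times2.8\,\mathrm m$ rectangle. With $\Phi_0=1$, the centers of a regular $3\times2$ grid of cells form a LOC.

For an $n_1\times n_2$ grid with cell sides $a_1,a_2$, the form~\eqref{eq:K} separates the two coordinates. On horizontal displacements, $M^{-1}K_{\Phi_0}$ is one quarter of the signless path Laplacian along the rows, plus $a_1^2/(12a_2^2)$ times the path Laplacian along the columns. Its largest eigenvalue is
\[
\cos^2\frac{\pi}{2n_1}+\frac{a_1^2}{3a_2^2}\cos^2\frac{\pi}{2n_2}.
\]
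For vertical displacements, exchange the indices. With $a_1/a_2=20/21$, the larger value is $\lambda=\frac34+\frac{200}{1323}\approx0.901$. Thus Theorem~\ref{th:target} applies to this LOC, and the threshold in Theorem~\ref{th:threshold} is $1/\lambda<1.11$. A change of at most $11\%$ in the density, with arbitrarily small total mass, creates a trap.

\subsection{A Team Held Against One Side}

The traps constructed so far lie near a stable LOC. The next result shows that a low contrast can also keep a large team from spreading out.

\begin{theorem}\label{th:jam}
Let $\Omega=[0,a]\times[-b,b]$, $\Phi_0=1$, and $Q_k=I$. There is $B=B(a,b)$ with the following property. For every $\varepsilon\in(0,1)$ and $N\ge B\varepsilon^{-1/2}$, there is a $(1+\varepsilon)$-pinnable configuration in which, for each $d\in(0,a]$, at most
\[
B\,\varepsilon^{-1/2}\log(2a/d)
\]
agents are at distance $d$ or more from the left side.
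\end{theorem}

\begin{proof}
\emph{Step 1: The configuration.} Let $n\ge2$ and $N\ge2n$. Put
\[
T_k=n^{-2}\sin\Big(\frac\pi{2n}\min\{k,n,N-k\}\Big)\quad(0\le k\le N),\qquad f_k=\tfrac12(T_{k-1}+T_k)\in(0,n^{-2}].
\]
On the horizontal axis, the barrier weight is $w(x)=1/x+1/(a-x)+2/b$, and $|w'|\le w^2$. For $0<x<a$, define
\[
P_k(x)=\frac{2f_k}{1+\sqrt{1-2f_kw'(x)/w(x)^2}} .
\]
Then
\begin{equation}\label{eq:P}
P_k-\frac{w'}{2w^2}P_k^2=f_k,\qquad P_k=f_k\big(1+O(n^{-2})\big).
\end{equation}
Extend $P_k/w$ continuously by zero for $x\ge a$. Starting from $x_1=g_0>0$, set
\[
g_k=g_{k-1}+2P_k(x_k)/w(x_k),\qquad x_{k+1}=x_k+2g_k .
\]
The number $x_N+g_N$ is continuous in $g_0$ and at least $2Ng_0$. It tends to zero with $g_0$, because $1/w(x)\le x$. Choose $g_0$ so that $x_N+g_N=a$, and let $\bar z_k=(x_k,0)$.

The cells are the strips $[x_k-g_{k-1},x_k+g_k]\times[-b,b]$. Writing $P_k=P_k(x_k)$, we get $e_k=(-P_k/w(x_k),0)\neq0$.

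\emph{Step 2: Pinning.} For $1\le k<N$, put $\mu_k=2T_k/(P_k+P_{k+1})$. We have $|T_{k-1}-2T_k+T_{k+1}|\le(\pi/2n)^2T_k$, so \eqref{eq:P} gives $\mu_k=1+O(n^{-2})$. Choose $n\asymp\varepsilon^{-1/2}$ so that $(1+\varepsilon)^{-1}<\mu_k<1+\varepsilon$. Let $\Psi$ be a Lipschitz function within these strict bounds that equals $\mu_k$ on $E_{k,k+1}$.

On this edge, $\ell_{k,k+1}=-(P_k+P_{k+1})/(4b)$. Write $\xi_k=(\xi_k',\xi_k'')$. By~\eqref{eq:DV}, \eqref{eq:P}, and $T_0=T_N=0$,
\[
D\hat V[\xi]=-\sum_{k=1}^Nf_k\xi_k'+\sum_{k=1}^{N-1}T_k\frac{\xi_k'+\xi_{k+1}'}2=0 .
\]

The space $X$ is given by $\xi_{k+1}'=-\xi_k'$ and $\xi_{k+1}''=\xi_k''$. Small displacements in $X$ leave all cells unchanged. The second derivative of $\hat V$ along $\xi\in X$ is therefore
\[
\sum_k\sum_{j=1}^4\frac1{h_j(z_k)}\Big\|\xi_k-e_k\frac{Dh_j[\xi_k]}{h_j(z_k)}\Big\|^2 .
\]
If it vanishes, then $Dh_j[\xi_k]/h_j(z_k)$ is independent of $j$. Opposite sides give opposite signs, so this number is zero, and $\xi=0$. Thus $\hat V$ grows quadratically along $X$. Since $\nabla\hat V$ is Lipschitz and vanishes at $\bar Z$, the growth extends to an open cone around $X\setminus\{0\}$. Lemma~\ref{lm:pin} applies.

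\emph{Step 3: Counting.} If $n<k\le N-n$ and $x_k\le a/2$, then $g_k-g_{k-1}\ge cn^{-2}x_k$. Summing twice gives $x_{k+n}\ge(1+c)x_k$ whenever $n<k\le N-2n$ and $x_{k+n}\le a/2$. Hence $O(n\log(2a/d))$ agents have $d\le x_k\le a/2$.

In particular, $O(n)$ agents lie in $[a/4,a/2]$. The gaps increase with $k$ and $x_1\le a/4$, so all gaps between agents beyond $a/2$ are at least $ca/n$. There are therefore $O(n)$ such agents.
\end{proof}

The bound is independent of $N$. In these traps, the fraction of the team outside any fixed strip along the left side tends to zero as the team grows.

\subsection{Two Robots with Uniform Density}

\begin{theorem}\label{th:uniform}
Let $N=2$, $\Phi=1$, and $\Omega=\{x:|x_1|\le1,\ |x_2-x_1/8|\le b\}$. For every $b<b_*=\sqrt{175/192}$ sufficiently close to $b_*$, the cost $V$ has a trap.
\end{theorem}

\begin{proof}
Let $t=s-1/8$ with $|t|<b$. The line $x_2=sx_1$ cuts $\Omega$ into halves of area $2b$. Direct integration gives their centroids as $\pm C$, where
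\[
C=\frac1{6b}\big(-2t,\ 3b^2-t^2-t/4\big).
\]
This line is the bisector of a LOC exactly when $C\perp(1,s)$, that is, when
\begin{equation}\label{eq:cubic}
(s+\tfrac12)^2(s-1)+3(b_*^2-b^2)s=0 .
\end{equation}
Let $Z^*$ be the LOC given by $b=b_*$ and $s=-1/2$.

Consider any LOC near $Z^*$, with $b$ near $b_*$. Write its bisector as $n^\top x=p$, where the unit vector $n$ points toward $z_1$. From $M_1z_1+M_2z_2=0$ and $n^\top(z_1+z_2)=2p$, we obtain
\[
2p=(n^\top z_1)\frac{M_2-M_1}{M_2}=2p\,\frac{(n^\top z_1)L}{M_2},
\]
where $L$ is the mean length of the parallel chords between the origin and the bisector. At $Z^*$, the last fraction equals $\frac12+t^2/(6b^2)<1$. By continuity, $p=0$. All nearby LOCs are thus described by~\eqref{eq:cubic}.

For $b=b_*$, the root $s=-1/2$ is isolated. For $b<b_*$, the left side of~\eqref{eq:cubic} is negative for all $s<0$. Hence there is a closed ball $\mathcal K$ centered at $Z^*$ that contains only the LOC $Z^*$ when $b=b_*$, and no LOC when $b$ is slightly smaller. The inequality $V(Z^*)<\min_{\partial\mathcal K}V$ holds at $b_*$ and persists by continuity. Thus $\mathcal K$ is a trap.
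\end{proof}

\section{Discussion}\label{sec:dis}

Every trap contains a non-centroidal critical point of $V$ and retains an open set of initial states. This disproves Proposition~4 of~\cite{liu} and the global convergence claim based on it. Proposition~\ref{pr:local} supplies a valid local statement. The input bounds and the distributed implementation in~\cite{liu} are unaffected.

The barrier is not the cause of the failure. Theorems~\ref{th:target}--\ref{th:large} use only that $w$ is smooth and positive, so they also hold for the unweighted sum of squared centroid errors. The proof of Theorem~\ref{th:uniform} applies to every nonnegative cost that is continuous in $(b,Z)$ and vanishes exactly at LOCs. Nor are the densities an obstacle to classical descent. Those in Theorems~\ref{th:threshold}--\ref{th:uniform} are polynomials, so Lloyd's algorithm converges to a LOC from every configuration in $\mathcal C$~\cite[Theorem~2.3]{portales}.

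Several limits should be noted. The threshold in Theorem~\ref{th:threshold} is local, concerns perturbations of vanishing mass, and leaves the equality case $\kappa\lambda=1$ open. The traps in Theorems~\ref{th:target}--\ref{th:large} lie near a local optimum, so their loss in $H$ may be small. Theorem~\ref{th:jam} gives a large failure of deployment, but its basins may shrink with the mass of the perturbation. A basin independent of the mass is proved only in Theorem~\ref{th:target}. We do not know whether every convex polygon with uniform density has traps for large $N$.

\section{Conclusion}\label{sec:con}

Descending the centroid errors does not guarantee that a team of CSURs reaches a centroidal configuration. Near any stable LOC of a Lipschitz density, one suitably placed narrow target of arbitrarily small mass can stop it. The contrast tolerated from light perturbations is the reciprocal of the Lloyd factor, which is $1+O(1/N)$ at the global optimum of a $C^2$ density. The controller therefore tolerates less fine structure in the density as the team grows.

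\end{document}
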